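\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\ol}{\overline}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{Limits of extrapolation in proximal-gradient algorithms\\ for fractional programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Bo\c{t} and Csetnek asked how Nesterov extrapolation can speed up their proximal-gradient algorithm for minimizing the ratio of a convex function $f$ and a smooth concave function $g$. We show that, if their step size and their update of the ratio are kept, no extrapolation parameters $\beta_k\in[0,1]$ fixed in advance improve their $O(1/k)$ estimate by more than an absolute factor. For every such sequence and every number of iterations, the obstruction is a linear-fractional program in $\R^4$. With Nesterov's parameters the algorithm can even cycle through non-optimal points, for denominators arbitrarily close to a constant. When $0<m\le g\le M$, we determine the critical value of $\beta/(1-\beta)$ for a constant parameter $\beta$ up to an absolute factor. For a convex denominator and a constant step size, we prove that the threshold between convergence of the ratios and cycling is exactly $2\sqrt{mM}/(m+M)$.
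\vspace{1ex}

\noindent\textbf{Key Words.} fractional programming, proximal-gradient algorithm, Nesterov extrapolation, inertial algorithm, lower bound, periodic orbit
\vspace{1ex}

\noindent\textbf{AMS subject classification.} 65K05, 90C25, 90C32, 90C60

\section{Introduction and preliminaries}

Let $S$ be a closed convex subset of a real Hilbert space $\Hi$. This paper is about the fractional program
\begin{equation}\label{P}
\ol\theta:=\inf_{x\in S}\frac{f(x)}{g(x)},
\end{equation}
with a convex nonnegative numerator and a smooth denominator satisfying $0<g\le M$ on $S$. Dinkelbach's method \cite{dink} minimizes $f-\theta_kg$ over $S$ and takes as $\theta_{k+1}$ the ratio at the minimizer $x^k$. Bo\c{t} and Csetnek \cite{bc} replaced this minimization by one proximal-gradient step. For a concave $g$ with $L$-Lipschitz continuous gradient and any optimal solution $\ol x$, they obtained
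\begin{equation}\label{rate}
\theta_{k+1}-\ol\theta\le\frac{\theta_1(M+L\|\ol x-x^0\|^2)}{k\,g(\ol x)}\quad\forall k\ge1
\end{equation}
(see \cite[Theorem 7]{bc}). For a convex $g$ they proved that the ratios converge and that strong cluster points are stationary (see \cite[Theorem 10]{bc} and its proof). The second open question in \cite[Section 3]{bc} asks how to accelerate the first algorithm by extrapolation terms of Nesterov type.

The natural candidate takes its step from $x^{k-1}+\beta_k(x^{k-1}-x^{k-2})$, with $\beta_k\in[0,1]$. If $\theta_k$ were frozen at $\ol\theta>0$, a suitable choice of $\beta_k$ would give FISTA \cite{bt} for $f-\ol\theta g$, with its $O(1/k^2)$ rate. The closest work on what happens when $\theta_k$ moves is due to Bo\c{t}, Dao and Li \cite{bdl}. They proved convergence to stationary points for an extrapolated scheme which also admits nonconvex numerators and weakly convex denominators. To allow extrapolation they assume $0<m\le g\le M$, and their conditions keep the inertial parameter below $\frac12\sqrt{m/M}$. Other methods control the extrapolation by backtracking \cite{lszz} or abandon Dinkelbach's update \cite{bdl2}. As far as we know, it has not been decided whether a restriction in terms of $M/m$ is necessary, or whether some choice of $(\beta_k)_{k\ge1}$ improves \eqref{rate}.

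We answer both questions. Our main result, Theorem \ref{th-main}, provides for every sequence $(\beta_k)_{k\ge1}$ in $[0,1]$ and every $N$ a linear-fractional program on which none of the first $N$ iterates beats \eqref{rate} by more than an absolute factor. Theorem \ref{th-cycle} shows that any positive constant extrapolation can produce a cycle of non-optimal points. Theorem \ref{th-range} shows that parameters tending to $1$ can do so however close $M/m$ is to $1$, and Corollary \ref{cor} gives the order of the admissible constant parameters for all $M/m>1$. For convex denominators and a constant step size, Theorem \ref{th-convex} enlarges the range of \cite{bdl} to $\limsup_k\beta_k<2\sqrt{mM}/(m+M)$ and shows that this constant cannot be increased. All these results concern schemes which keep the update $\theta_{k+1}=f(x^k)/g(x^k)$. They do not bound the complexity of \eqref{P} for other methods.

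The examples exploit one effect. A change in $f-\theta_kg$ is divided by $g(x^k)$ when it is converted into a change of the ratio. Inertia can therefore raise the ratio cheaply at a point where $g$ is small, and the inflated ratio then throws the next iterate towards points where $g$ is large. We first prescribe the iterates and then fit a problem to them, in the spirit of convex interpolation \cite{thg}. Cycles were used to disprove convergence and acceleration of the heavy-ball method in \cite{lrp,gtd}, and the use of polygonal orbits is borrowed from \cite{gtd}. Counterexamples for a different fractional scheme, based on smoothing, can be found in \cite{tao}.

Our notation follows \cite{bauschke}. In particular, $\partial$ is the convex subdifferential and $\delta_S$ is the indicator function of $S$. By a \emph{linear-fractional program} we mean \eqref{P} with a polytope $S$ and affine functions $f,g$ which are positive on $S$. For $0<m<M$ we put
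\begin{equation}\label{const}
\beta^*:=\frac{2\sqrt{mM}}{m+M},\qquad
\chi:=\frac{\beta^*}{2(1-\beta^*)}=\frac{\sqrt{mM}}{(\sqrt M-\sqrt m)^2}.
\end{equation}
The convergence statements rely on two lemmas. The first one is the descent lemma.

\begin{lemma}[{see \cite[Lemma 1.2.3]{nes}}]\label{l-desc}
If $g:\Hi\to\R$ has an $L$-Lipschitz continuous gradient, then $|g(x)-g(y)-\ip{\nabla g(y)}{x-y}|\le\frac L2\|x-y\|^2$ for all $x,y\in\Hi$.
\end{lemma}

The second one uses a Lyapunov function of the same form as in \cite{bdl}, with a different coefficient.

\begin{lemma}\label{l-energy}
Let $\mu\in[0,\frac14]$, $\beta\in[0,1]$ and $\kappa:=1-\mu+\mu\beta^2$ satisfy $\beta<\kappa\beta^*$. Let $(a_k)$ be bounded from below, $g_k\in[m,M]$ and $s_k\ge0$. If
\[
g_k(a_k-a_{k-1})\le\mu\beta^2s_{k-1}^2+(1-2\mu)\beta s_{k-1}s_k-(1-\mu)s_k^2
\]
for all large $k$, then $\sum_ks_k^2<+\infty$ and $(a_k)$ converges.
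\end{lemma}

\begin{proof}
Set $V_k:=a_k+\kappa s_k^2/(m+M)$ and $w:=\kappa g_k/(m+M)$. Then
\[
g_k(V_{k-1}-V_k)\ge(w-\mu\beta^2)s_{k-1}^2-(1-2\mu)\beta s_{k-1}s_k+(1-\mu-w)s_k^2.
\]
The quadratic form on the right has trace in $(0,1]$. Since $g_k(m+M-g_k)\ge mM$, its determinant satisfies
\[
w(\kappa-w)-\tfrac14\beta^2\ge\tfrac14\big((\kappa\beta^*)^2-\beta^2\big)=:\delta>0.
\]
Both eigenvalues are thus at least $\delta$, and $V_k\le V_{k-1}-\delta s_k^2/M$ for large $k$. As $(V_k)$ is bounded from below, both claims follow.
\end{proof}

\section{Two extrapolated proximal-gradient algorithms}

We add extrapolation to each of the two algorithms in \cite{bc}, beginning with the one to which the open question refers. Throughout, $(\beta_k)_{k\ge1}$ is a sequence in $[0,1]$.

\subsection{Concave denominator}

We work with the following class of problems.

\begin{problem}\label{pr1}
Solve \eqref{P}, where $S$ is closed and convex, the infimum is attained and positive, and
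\begin{itemize}
\item[$(H_f)$] $f:\Hi\to\R\cup\{+\infty\}$ is convex, lower semicontinuous and nonnegative on $S$, with $S\cap\dom f\ne\emptyset$;
\item[$(H_g)$] $g:\Hi\to\R$ is concave, $\nabla g$ is $L$-Lipschitz continuous with $L>0$, and $0<g\le M$ on $S$.
\end{itemize}
\end{problem}

For $\beta_k\equiv0$ the next scheme is \cite[Algorithm 6]{bc}.

\begin{algorithm}\label{alg1}
Choose $x^{-1}=x^0\in S\cap\dom f$ and put $\theta_1:=f(x^0)/g(x^0)$. For $k\ge1$ set
\begin{align*}
\eta_k&:=\frac1{2L\theta_k},\qquad y^k:=x^{k-1}+\beta_k(x^{k-1}-x^{k-2}),\\
x^k&:=\argmin_{x\in S}\Big[f(x)+\frac1{2\eta_k}\big\|x-\big(y^k+\theta_k\eta_k\nabla g(y^k)\big)\big\|^2\Big],\qquad
\theta_{k+1}:=\frac{f(x^k)}{g(x^k)}.
\end{align*}
\end{algorithm}

The examples in this subsection are linear-fractional programs, so they belong to Problem \ref{pr1} for every $L>0$. It is enough to construct them for $L=\frac12$. Indeed, for any $L,\varrho>0$, passing to the set $\varrho S$ and the functions $2L\varrho^2f(\cdot/\varrho)$ and $2L\varrho^2g(\cdot/\varrho)$ multiplies the iterates by $\varrho$ and preserves the ratios.

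We first reduce the construction to a system of inequalities. A \emph{node} is a triple $R=(p_R,f_R,g_R)\in\R^d\times(0,+\infty)^2$, consisting of a position, a numerator and a denominator. Consider a finite or infinite sequence of nodes $P_{-1}=P_0,P_1,P_2,\dots$ with positions $p_k$. For $k\ge1$ and any node $R$ we put
\begin{equation}\label{phi}
\begin{gathered}
\lambda_k:=g_{P_{k-1}}/f_{P_{k-1}},\qquad v_k:=p_{k-1}+\beta_k(p_{k-1}-p_{k-2})-p_k,\\
\Phi_k(R):=\lambda_kf_R-g_R-\ip{v_k}{p_R}.
\end{gathered}
\end{equation}

\begin{lemma}\label{l-lift}
Let $\mathcal N$ be a finite set of nodes containing all $P_k$. Let $\hat f,\hat g:\R^d\to\R$ be affine, and let $\mathcal E\subseteq\mathcal N$ be a possibly empty set of nodes $R$ with $f_R=\hat f(p_R)$ and $g_R=\hat g(p_R)$. Suppose that there is $\delta>0$ such that, for all $k\ge1$ and $R\in\mathcal N\setminus\{P_k\}$, one of the following holds:
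\begin{itemize}
\item[(a)] $\Phi_k(R)\ge\Phi_k(P_k)+\delta$;
\item[(b)] $R,P_k\in\mathcal E$ and $\Phi_k(R)=\Phi_k(P_k)$.
\end{itemize}
Then there is a linear-fractional program in $\R^{d+2}$ with $S=\conv\{X(R):R\in\mathcal N\}$, $f(X(R))=f_R$ and $g(X(R))=g_R$, on which Algorithm \ref{alg1} with $L=\frac12$ and $x^0=X(P_0)$ generates $x^k=X(P_k)$. The points $X(R)$ can be taken arbitrarily close to $(p_R,0,0)$.
\end{lemma}

\begin{proof}
Let $o_R:=(f_R-\hat f(p_R),\,g_R-\hat g(p_R))\in\R^2$ and, for $\tau>0$,
\[
X(R):=(p_R,\tau o_R),\qquad f(p,s,t):=\hat f(p)+s/\tau,\qquad g(p,s,t):=\hat g(p)+t/\tau.
\]
These functions take the prescribed values, hence they are positive on $S$. Assume that the claim on the iterates holds up to $k-1$. Then $\eta_k=1/\theta_k=\lambda_k$. By the optimality condition, a point $z\in S$ equals $x^k$ if and only if it minimizes the affine function $\lambda_kf-g-\ip{y^k-z}{\cdot}$ over $S$.

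For $z=X(P_k)$ we have $y^k-z=(v_k,\tau w_k)$ with $\|w_k\|\le4\max_R\|o_R\|$. The affine function takes at $X(R)$ the value $\Phi_k(R)-\tau^2\ip{w_k}{o_R}$, and $o_R=0$ on $\mathcal E$. It is therefore minimal at $X(P_k)$ as soon as $8\tau^2\max_R\|o_R\|^2\le\delta$.
\end{proof}

In this program every value of $f/g$ on $S$ is a weighted mean of the numbers $f_R/g_R$, so that $\ol\theta=\min_Rf_R/g_R$. Four nodes already show the effect described in the introduction.

\begin{theorem}\label{th-cycle}
Let $L>0$ and $b\in(0,1]$. There are a linear-fractional program in $\R^4$ with $\ol\theta=4/(4+b)$ and $\max_Sg/\min_Sg=640/b^2$, and a starting point, with the following property. Whenever $\beta_{3j}\ge b$ for all $j\ge1$, the iterates of Algorithm \ref{alg1} have period three and
\[
(\theta_k)_{k\ge1}=(8,2,1,8,2,1,\dots).
\]
\end{theorem}

\begin{proof}
Put $h:=b/4$ and
\begin{align*}
A&:=\big((1,0),20,10\big),&B&:=\big((0,0),6,6\big),\\
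Q&:=\big((-2h,h),2h^2,h^2/4\big),&U&:=\big((0,1),1,1+h\big).
\end{align*}
Let $(P_k)_{k\ge0}:=(Q,A,B,Q,A,B,\dots)$. Write $\beta:=\beta_k$ if $k\ge2$ and $\beta:=0$ if $k=1$. Using $h\le\frac14$ and, in the last row, $\beta\ge4h$, we get from \eqref{phi}
\[
\begin{array}{c|c|c|cccc}
P_k&\lambda_k&v_k&\Phi_k(A)&\Phi_k(B)&\Phi_k(Q)&\Phi_k(U)\\\hline
A&1/8&(-1-2h(1+\beta),\,h(1+\beta))&\le-11/2&-21/4&\ge-2&\ge-2\\
B&1/2&(1+\beta(1+2h),\,-\beta h)&\ge-5/2&-3&\ge0&\ge-1\\
Q&1&(2h-\beta,\,-h)&\ge10&0&\le-5h^2/4&0
\end{array}
\]
Lemma \ref{l-lift} applies with $\mathcal E=\emptyset$. The smallest ratio is that of $U$.
\end{proof}

\begin{remark}
The choice $b=\frac14$ covers the parameters of FISTA, as well as $\beta_k=(k-2)/(k+1)$, $k\ge2$. Restarting from the current iterate whenever the objective increases, as in \cite{oc}, does not help, because the first increase occurs at $x^3=x^0$.
\end{remark}

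A fixed cycle says nothing about sequences with irregular restarts or with long stretches of small parameters. The main result covers these as well.

\begin{theorem}\label{th-main}
Let $L>0$, $N\ge1$, and let $(\beta_k)_{k\ge1}$ be any sequence in $[0,1]$. There are a linear-fractional program in $\R^4$ with a unique solution $\ol x$, and a starting point $x^0$, such that
\begin{equation}\label{class}
g\le M:=3L\ \text{ on }S,\qquad g(\ol x)\ge L,\qquad\theta_1\le\tfrac{49}{48},\qquad\|\ol x-x^0\|^2\le\tfrac43,
\end{equation}
and Algorithm \ref{alg1} satisfies
\begin{equation}\label{lower}
\min_{0\le k\le N}\theta_{k+1}-\ol\theta\ \ge\ \frac1{200N+601}\ \ge\ \frac1{1000}\cdot\frac{\theta_1(M+L\|\ol x-x^0\|^2)}{(N+3)\,g(\ol x)}.
\end{equation}
\end{theorem}

\begin{proof}
The iterates will slide slowly along a segment while $\beta_k<\frac12$. They will reach its end just when a parameter $\beta_k\ge\frac12$ is due, and overshoot to a node with a small denominator. The ratio of that node will send them back by the distance that they cover before the next such parameter.

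We take $L=\frac12$ and may assume that $\beta_k=1$ for $k>N$. Put
\[
\gamma:=\frac1{4(N+3)}\le\frac1{16},\qquad h:=\frac\gamma{100},
\]
and consider the nodes
\[
E(\xi):=\big((\xi,0),\,1+(1+\gamma)\xi,\,1+\xi\big)\quad(0\le\xi\le\tfrac12),\qquad
U:=\big((-0.012,1),\,\tfrac12,\,\tfrac12+h\big).
\]
Let $\varphi(\xi):=\gamma/(1+(1+\gamma)\xi)$ on $[0,\frac12]$, extended continuously to $\R$ by constants. This function is nonincreasing and $60h\le\varphi\le\gamma$. Let $D$ be the closed disc inscribed in $[-7h,-6h]\times[4h,5h]$. Finally, define
\[
t_0:=-1,\qquad t_{i+1}:=\min\{k\ge t_i+3:\beta_k\ge\tfrac12\},
\]
and let $n$ be the first index with $t_n>N$. Then $t_n\le N+3$. We construct $P_k$ for $0\le k<t_n$.

\medskip\noindent\emph{Step 1: the positions.} We will have $p_{t_i}=q_i\in D$ for $1\le i<n$, and $p_k=(\xi_k,0)$ for all other $k$. We proceed by induction on $i=0,\dots,n-1$. Write $t:=t_i$ and $T:=t_{i+1}-1$, so that $1\le T-t-1\le N+2$. If $i\ge1$, let $\xi_t\in[-7h,-6h]$ be the first coordinate of $q_i$.

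For a parameter $\ell\in[0,\frac12]$ set $\xi_{t+1}:=\ell$, with $d_{t+1}:=\ell-\xi_t$ if $i\ge1$ and $d_{t+1}:=0$ if $i=0$. Continue by
\begin{equation}\label{slide}
d_k:=\beta_kd_{k-1}-\varphi(\xi_{k-1}),\qquad\xi_k:=\xi_{k-1}+d_k\qquad(t+2\le k\le T).
\end{equation}
These quantities are continuous in $\ell$. As $\varphi$ is nonincreasing, each $d_k$ is nondecreasing and each $\xi_k$ is strictly increasing in $\ell$. From $d_{t+1}\ge0$ and $\beta_k<\frac12$ for $t+3\le k\le T$ we get
\begin{equation}\label{speed}
d_k\ge-2\gamma\qquad(t+1\le k\le T).
\end{equation}

If $\ell=0$, then $d_{t+2}\le7h-60h<0$ and all later $d_k$ are negative, so $\xi_T<0$. If $\ell=\frac12$, then $\xi_T\ge\frac12-2\gamma(N+2)=2\gamma$. Hence
\begin{equation}\label{land}
0\le\xi_T\le h/10
\end{equation}
for all $\ell$ in a nondegenerate interval. The number $b_{i+1}:=-(\xi_T+\beta_{T+1}d_T)$ is strictly decreasing in $\ell$. We can thus fix $\ell$ in this interval so that $b_{i+1}\notin\{b_1,\dots,b_i\}$. We let $q_{i+1}$ be the projection of $(-b_{i+1},0)$ onto $D$. A ray from the center of $D$ meets the horizontal axis at most once, so the points $q_i$ are pairwise distinct.

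A nonpositive $d_k$ is followed only by negative ones, whence $\xi_k\ge\min\{\ell,\xi_T\}\ge0$ for $t+1\le k\le T$. By \eqref{speed} and \eqref{land}, also $\xi_k\le h/10+2\gamma(N+2)<\frac12$. Furthermore, $d_{T-1}\le\xi_{T-1}+7h$, where the right-hand side is nonnegative. Therefore
\[
d_T\le\xi_{T-1}+7h-60h=\xi_T-d_T-53h,
\]
which gives $d_T\le-26.4h$. Since $\beta_{T+1}\ge\frac12$, we conclude with \eqref{speed} and \eqref{land} that
\begin{equation}\label{over}
13h\le b_{i+1}\le200h.
\end{equation}

\medskip\noindent\emph{Step 2: the nodes.} The positions determine the vectors $v_k=(v_k',v_k'')$ in \eqref{phi}. For $1\le i<n$, write $q_i=(-a,z)$ and $k=t_i+1$. Then
\[
v_k'=-(1+\beta_k)a-\beta_k\xi_{k-2}-\xi_k\in(-1,0),\qquad v_k''=(1+\beta_k)z\le10h.
\]
With a number $\mu\in(0,\frac12]$ to be fixed later, we define
\[
P_{t_i}:=Q_i:=\Big(q_i,\ \mu,\ \mu\,\frac{1+v'_{t_i+1}}{1+\gamma}\Big),
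\]
so that $0<g_{Q_i}<f_{Q_i}=\mu$. For all other $k$ we put $P_k:=E(\xi_k)$. Let $\mathcal E$ be the set of these nodes $E(\xi_k)$, and $\mathcal N:=\mathcal E\cup\{Q_1,\dots,Q_{n-1},U\}$. The numbers $\lambda_k$ do not depend on $\mu$, and $e_k:=1-\lambda_k\ge0$. We also note that
\begin{equation}\label{force}
(1+\gamma)\lambda_k-1=\varphi(\xi_{k-1})\quad\text{and}\quad e_k\le\gamma\xi_{k-1}\qquad\text{if }P_{k-1}\in\mathcal E.
\end{equation}
We now check the hypothesis of Lemma \ref{l-lift}. There are finitely many steps, so strict inequalities suffice in (a).

\medskip\noindent\emph{Step 3: the steps with $P_k\in\mathcal E$.} We claim that
\begin{equation}\label{edge}
v_k'=(1+\gamma)\lambda_k-1=\gamma-(1+\gamma)e_k,\qquad v_k''\le e_k/4.
\end{equation}
If $P_{k-1}\in\mathcal E$, the equality follows from \eqref{slide} and \eqref{force}, and $v_k''\le0$. If $P_{k-1}=Q_i$, the equality holds by the definition of $Q_i$. In that case $v_k'<0$ yields $e_k>\gamma/(1+\gamma)\ge50h$, while $v_k''\le10h$. This proves \eqref{edge}.

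It follows that $\Phi_k=-e_k$ on $\mathcal E$. Any other node $R$ has $f_R\le\frac12$ and a position $(-a,z)$ with $0<a\le0.012$ and $0<z\le1$. Thus
\[
\Phi_k(R)+e_k=e_k\big(1-f_R-(1+\gamma)a\big)-v_k''z+f_R-g_R+\gamma a\ \ge\ f_R-g_R+\gamma a.
\]
The last expression is positive for $R=Q_j$, and it equals $0.2h$ for $R=U$.

\medskip\noindent\emph{Step 4: the steps with $P_k=Q_i$.} Write $q_i=(-a,z)$. Now $v_k=(-b_i,0)-q_i=(a-b_i,-z)$. By \eqref{land} and \eqref{force} we have $e_k\le10h^2$, and by \eqref{over}
\[
\ip{v_k}{q_i}=a(b_i-a)-z^2\ge36h^2-25h^2=11h^2.
\]
Since $|\lambda_kf_{Q_j}-g_{Q_j}|\le\mu$ for all $j$, we obtain
\begin{align*}
\Phi_k(Q_i)&\le\mu-11h^2,\\
\Phi_k(E(\xi))&=-e_k+\xi\big(\varphi(\xi_{k-1})+b_i-a\big)\ge-10h^2,\\
\Phi_k(U)&=-\tfrac12e_k-h-0.012(b_i-a)+z\ge0.6h-5h^2>0,\\
\Phi_k(Q_j)-\Phi_k(Q_i)&\ge\ip{v_k}{q_i-q_j}-2\mu.
\end{align*}
The vector $v_k$ is a nonzero outer normal to the disc $D$ at $q_i$, hence $\ip{v_k}{q_i-q_j}>0$ for $j\ne i$. For sufficiently small $\mu$, the node $Q_i$ is therefore the only minimizer of $\Phi_k$ on $\mathcal N$, for all $i$ at once.

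\medskip\noindent\emph{Step 5: conclusion.} Apply Lemma \ref{l-lift}. Every node except $U$ has ratio at least $1$. So $\ol x=X(U)$ is the unique solution, and for $0\le k\le N$
\[
\theta_{k+1}-\ol\theta\ge1-\ol\theta=\frac h{g(\ol x)}=\frac h{\frac12+h}=\frac1{200N+601}.
\]
We have $g\le\frac32$ on $S$, $\theta_1\le1+\gamma/3\le\frac{49}{48}$ and $\|p_U-p_0\|^2\le0.512^2+1<\frac43$, so \eqref{class} can be arranged. Finally, $\theta_1(M+L\|\ol x-x^0\|^2)<\frac52=1000(N+3)h$, which is the second inequality in \eqref{lower}.
\end{proof}

\begin{remark}
(a) By \eqref{rate}, the choice $\beta_k\equiv0$ has error at most $5/N$ on every instance of Problem \ref{pr1} satisfying \eqref{class}. On this class, the best worst-case error over all sequences in $[0,1]$ is thus of order exactly $1/N$. This remains true if the sequence is tuned to $N$ and the best iterate is returned.

(b) Because $g$ is affine, the point at which $\nabla g$ is evaluated plays no role, and the heavy-ball variant is covered too. One can also make $L$ the smallest Lipschitz constant of $\nabla g$, by passing to $S\times\{0\}$ and $g(x)-\frac L2w^2$ with an extra variable $w$.

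(c) The program depends on $N$ and on $(\beta_k)_{k\ge1}$. So do $\min_Sg$ and $\|\nabla g\|$, neither of which enters \eqref{rate}.
\end{remark}

The examples so far use points where $g$ is small. We now assume a lower bound on $g$ and ask how much extrapolation it makes safe. Recall the constant $\chi$ from \eqref{const}.

\begin{theorem}\label{th-range}
The following statements hold for Algorithm \ref{alg1}.
\begin{itemize}
\item[(i)] In Problem \ref{pr1}, let $g\ge m$ on $S$, where $0<m<M$. Assume that $\beta_k\le\beta$ for all large $k$, where $\beta\in[0,1)$ and $\beta/(1-\beta)<\chi$. Then $\sum_k\|x^k-x^{k-1}\|^2<+\infty$ and $\theta_k\to\ol\theta$.
\item[(ii)] There is an absolute constant $c\in(0,1)$ with the following property. Let $L>0$, $\e\in(0,1]$ and $\liminf_k\beta_k>1-c\e^2$. Then there are a linear-fractional program in $\R^5$ with $\max_Sg\le(1+\e)\min_Sg$, and a starting point, for which the iterates are eventually periodic and $\inf_k\theta_k>\ol\theta$.
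\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $F_k:=f/\theta_k-g$, $d^k:=x^k-x^{k-1}$ and $s_k:=\|d^k\|$. The optimality condition for $x^k$ reads
\[
2L(y^k-x^k)+\nabla g(y^k)\in\partial(f/\theta_k+\delta_S)(x^k).
\]
Together with the concavity of $g$ and Lemma \ref{l-desc}, it gives
\begin{equation}\label{basic}
F_k(x)\ge F_k(x^k)+2L\ip{y^k-x^k}{x-x^k}-\frac L2\|y^k-x^k\|^2\quad\forall x\in S.
\end{equation}
We have $F_k(x^{k-1})=0$, $F_k(x^k)=g(x^k)(\theta_{k+1}/\theta_k-1)$ and $y^k-x^k=\beta_kd^{k-1}-d^k$. Taking $x=x^{k-1}$ and using $\ln t\le t-1$, we find for large $k$
\[
g(x^k)\,\frac{\ln\theta_{k+1}-\ln\theta_k}{2L}\le\frac14\beta^2s_{k-1}^2+\frac12\beta s_{k-1}s_k-\frac34s_k^2.
\]
The assumption on $\beta$ means that $2\beta<(1+\beta)\beta^*$, which implies $4\beta<(3+\beta^2)\beta^*$. As $\ol\theta>0$, Lemma \ref{l-energy} applies with $\mu=\frac14$. Hence $\sum_ks_k^2<+\infty$ and $\theta_k\to\theta\ge\ol\theta$, and so $F_k(x^k)\to0$.

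Suppose that $\theta>\ol\theta$, and let $\ol x$ be a solution. Then $F_k(\ol x)$ has a negative limit. With $u_k:=\ip{d^k}{x^k-\ol x}$ we have
\[
\ip{y^k-x^k}{\ol x-x^k}=u_k-\beta_ku_{k-1}-\beta_k\ip{d^{k-1}}{d^k}.
\]
So \eqref{basic} provides $\delta>0$ with $u_k\le\max\{u_{k-1},0\}-\delta$ for large $k$. Eventually $u_k\le-\delta$, and then $\|x^k-\ol x\|^2-\|x^{k-1}-\ol x\|^2=2u_k-s_k^2\le-2\delta$. This is impossible.

\medskip
(ii) For a small $\sigma>0$, to be chosen last, let $[p,F,e]$ denote the node $(\sigma p,F,F(1-\sigma^2e))$. Write $P_k=[p_k,F_k,e_k]$ and compute $v_k$ from the unscaled positions $p_k$. Then $\Phi_k=\sigma^2\Psi_k$, where
\[
\Psi_k([p,F,e]):=F\,(e-e_{k-1})-\ip{v_k}{p}.
\]
It suffices to verify condition (a) of Lemma \ref{l-lift} for $\Psi_k$.

Let $n_0$ be a large absolute constant, $n$ the least odd integer with $n\ge n_0/\e$, $\omega:=2\pi/n$ and $\nu:=2-2\cos\omega\ge\omega^2/2$. Put $c:=1/(5n_0^2)$. Since $\omega\ge2\e/n_0$, there is $K\ge1$ with $\beta_k\ge1-\omega^2/20$ for all $k>K$.

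\medskip\noindent\emph{Step 1: the cycle.} In this step the constants in $O(\cdot)$ are absolute. Define $z(t):=(2\cos t,\sin t)$ and
\[
F(t):=1+\tfrac{10}3\omega\sin2t,\qquad\rho(t):=\tfrac12\|z(t)\|^2+\omega\big(\tfrac34\sin2t-\tfrac58\sin4t\big).
\]
From $\ip z{z'}=-\frac32\sin2t$ and $\|z'\|^2=\frac52-\frac32\cos2t$ we get
\begin{equation}\label{res}
F\rho'=\ip z{z'}-\omega\|z'\|^2+O(\omega^2).
\end{equation}
Let $t_k:=\pi/4+(k-K)\omega$, $C_k:=[z(t_k),F(t_k),\nu\rho(t_k)]$ and $U:=[0,1,0]$.

Consider a step $k>K$ along the nodes $C_{k-2},C_{k-1},C_k$, and put $s:=t_{k-1}$. As $z(s+\omega)-2z(s)+z(s-\omega)=-\nu z(s)$, we have $v_k=\nu(z(s)-u)$, where
\[
u:=\frac{1-\beta_k}\nu\big(z(s)-z(s-\omega)\big),\qquad\|u\|\le\frac\omega5.
\]
Thus $\Psi_k(C_j)=\nu\psi(t_j)$ with
\[
\psi(t):=F(t)(\rho(t)-\rho(s))-\ip{z(s)-u}{z(t)}=\tfrac12\|z(t)-z(s)\|^2-\|z(s)\|^2+\psi_1(t).
\]
Here $\psi_1$, $\psi_1'$ and $\psi_1''$ are $O(\omega)$ uniformly. By \eqref{res} and $\|z'\|\ge1$, we have $\psi_1'(s)=-\alpha\omega\|z'(s)\|^2+O(\omega^2)$ for some $\alpha\in[\frac45,\frac65]$.

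For $|j|\le n/2$ we have $\|z(s+j\omega)-z(s)\|\ge2|j|\omega/\pi$ and $\psi_1(s+j\omega)-\psi_1(s)=O(|j|\omega^2)$. So there is an absolute constant $J\ge2$ with $\psi(s+j\omega)\ge\psi(s)$ whenever $J<|j|\le n/2$. For $|j|\le J$, Taylor's formula gives
\[
\psi(s+j\omega)-\psi(s)=\omega^2\|z'(s)\|^2\big(\tfrac12j^2-\alpha j\big)+O(\omega^3).
\]
At every integer $j\ne1$, the expression $\frac12j^2-\alpha j$ exceeds its value at $j=1$ by at least $\frac3{10}$. Moreover,
\[
\Psi_k(U)-\Psi_k(C_k)=\nu\big(\tfrac12\|z(s)\|^2+O(\omega)\big).
\]
If $n_0$ is large enough, then $\rho>0$, and $\Psi_k(R)\ge\Psi_k(C_k)+\nu\omega^2/4$ for every node $R\ne C_k$ among $U,C_1,\dots,C_n$.

\medskip\noindent\emph{Step 2: entering the cycle.} We add a third coordinate to the positions, equal to $0$ for $U$ and all $C_j$. Put $\Delta_0:=0$, $w_K:=0$, $\phi_K:=0$ and, for $1\le k\le K$,
\[
\Delta_k:=\beta_k\Delta_{k-1}+\frac1k,\qquad w_{k-1}:=w_k+\Delta_k,\qquad\phi_{k-1}:=\phi_k+\frac{\Delta_k}{k-1/2}.
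\]
Comparing consecutive values shows that $j\mapsto\phi_j-w_j/k$ has the unique minimizer $j=k$ on $\{0,\dots,K\}$. Since $n$ is odd, $C_K$ is the only node of the cycle with the maximal numerator $F^*:=1+\frac{10}3\omega$. For $\Lambda>0$ let
\[
P_k:=\big[(z(t_k),\Lambda w_k),\,F^*,\,\Lambda^2\phi_k/F^*\big]\quad(0\le k<K),\qquad P_k:=C_k\quad(k\ge K).
\]
Below, $O(1)$ refers to $\Lambda\to+\infty$.

For $k\le K$, the third coordinate of $v_k$ is $\Lambda/k$. Therefore
\[
\Psi_k(P_j)=\Lambda^2(\phi_j-w_j/k-\phi_{k-1})+O(1)\qquad(0\le j\le K).
\]
Each remaining node $R$ has $f_R<F^*$ and $\Psi_k(R)=-\Lambda^2\phi_{k-1}f_R/F^*+O(1)$, which exceeds $\Psi_k(P_K)$ for large $\Lambda$. So $P_k$ is the only minimizer of $\Psi_k$.

For $k>K$, the first two coordinates of $v_k$ are as in Step 1, and the third is nonpositive. Hence $\Psi_k(P_j)\ge\Lambda^2\phi_j-O(1)$ for $j<K$, uniformly in $k$. Step 1 covers the other nodes. Condition (a) of Lemma \ref{l-lift} thus holds for large $\Lambda$.

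All numerators lie in $[1-\frac{10}3\omega,1+\frac{10}3\omega]$. For large $n_0$ and small $\sigma$, the denominators are therefore positive and their quotients are at most $1+7\omega\le1+\e$. The node $U$ has ratio $1$, and the finitely many nodes $P_k$ have larger ratios.
\end{proof}

For constant parameters, the positive and the negative results match up to an absolute factor.

\begin{corollary}\label{cor}
There is an absolute constant $C$ such that the following holds for $L>0$, $0<m<M$ and $\beta_k\equiv\beta\in[0,1)$. If $\beta/(1-\beta)<\chi$, then $\theta_k\to\ol\theta$ on every instance of Problem \ref{pr1} with $m\le g\le M$ on $S$. If $\beta/(1-\beta)>C\chi$, then $\inf_k\theta_k>\ol\theta$ for some linear-fractional program with $m\le g\le M$ on $S$ and some starting point.
\end{corollary}

\begin{proof}
The first claim is Theorem \ref{th-range}(i). For the second, take $C:=51/c$ and $q:=M/m$. By scaling, it suffices to find an example with $\max_Sg/\min_Sg\le q$. Note that $\chi\ge q^{-1/2}$ and $\chi\ge(q-1)^{-2}$.

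If $q\ge2560$, then $b:=\sqrt{640/q}\le\frac12$ and $b/(1-b)\le51\chi$. So $\beta>b$, and Theorem \ref{th-cycle} applies. If $q<2560$, let $\e:=\min\{1,q-1\}$. Then $\chi\ge1/(51\e^2)$, so $1-\beta<1/(C\chi)\le c\e^2$, and Theorem \ref{th-range}(ii) applies.
\end{proof}

\subsection{Convex denominator}

For a convex $g$ the critical amount of extrapolation can be computed exactly.

\begin{problem}\label{pr2}
Solve \eqref{P}, where $S$ is closed and convex, $(H_f)$ holds, and
\begin{itemize}
\item[$(\widetilde H_g)$] $g:\Hi\to\R$ is convex and continuously differentiable, and $m\le g\le M$ on $S$, for given $0<m<M$.
\end{itemize}
\end{problem}

We add extrapolation to \cite[Algorithm 9]{bc} with a constant step size. As in \cite{bdl}, the denominator is linearized at the last iterate.

\begin{algorithm}\label{alg2}
Choose $\eta>0$ and $x^{-1}=x^0\in S\cap\dom f$, and put $\theta_1:=f(x^0)/g(x^0)$. For $k\ge1$ set
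\begin{align*}
y^k&:=x^{k-1}+\beta_k(x^{k-1}-x^{k-2}),\\
x^k&:=\argmin_{x\in S}\Big[f(x)+\frac1{2\eta}\big\|x-\big(y^k+\theta_k\eta\nabla g(x^{k-1})\big)\big\|^2\Big],\qquad
\theta_{k+1}:=\frac{f(x^k)}{g(x^k)}.
\end{align*}
\end{algorithm}

We call $x\in S\cap\dom f$ \emph{stationary} if $\frac{f(x)}{g(x)}\nabla g(x)\in\partial(f+\delta_S)(x)$. This is the condition derived in the proof of \cite[Theorem 10]{bc}; in \cite{bdl} it is called lifted stationarity.

\begin{theorem}\label{th-convex}
Let $0<m<M$, $\eta>0$ and $\beta^*=2\sqrt{mM}/(m+M)$. The following statements hold for Algorithm \ref{alg2}.
\begin{itemize}
\item[(i)] If $\limsup_k\beta_k<\beta^*$, then on every instance of Problem \ref{pr2} the sequence $(\theta_k)_{k\ge1}$ converges and $\sum_k\|x^k-x^{k-1}\|^2<+\infty$. Every strong cluster point of $(x^k)_{k\ge0}$ is stationary, and its ratio is $\lim_k\theta_k$.
\item[(ii)] If $\liminf_k\beta_k>\beta^*$, then there are a finite-dimensional instance of Problem \ref{pr2} and a starting point such that the iterates are eventually periodic, $(\theta_k)_{k\ge1}$ does not converge, and no cluster point is stationary. Here $S$ is compact, $f$ is Lipschitz continuous, $g$ is of class $C^\infty$, and the iterates are interior points of $S$.
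\end{itemize}
\end{theorem}

\begin{proof}
The iterate $x^k$ is characterized by
\begin{equation}\label{opt}
u_k:=\frac1\eta(y^k-x^k)+\theta_k\nabla g(x^{k-1})\in\partial(f+\delta_S)(x^k).
\end{equation}

(i) Fix $\beta$ with $\limsup_k\beta_k<\beta<\beta^*$, and let $s_k:=\|x^k-x^{k-1}\|$. We test \eqref{opt} at $x^{k-1}$ and use the convexity of $g$ and $\theta_k\ge0$. For large $k$ this gives
\[
\eta\,g(x^k)(\theta_{k+1}-\theta_k)\le\ip{y^k-x^k}{x^k-x^{k-1}}\le\beta s_{k-1}s_k-s_k^2.
\]
By Lemma \ref{l-energy} with $\mu=0$, we have $\sum_ks_k^2<+\infty$, and $\theta_k$ tends to some $\theta$.

If $x^{k_l}\to\ol x$, then $u_{k_l}\to\theta\nabla g(\ol x)$. The graph of the subdifferential is closed, so $\theta\nabla g(\ol x)\in\partial(f+\delta_S)(\ol x)$. Testing \eqref{opt} at $\ol x$ yields $\limsup_lf(x^{k_l})\le f(\ol x)$. By lower semicontinuity $f(x^{k_l})\to f(\ol x)$, whence $\theta=f(\ol x)/g(\ol x)$.

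\medskip
(ii) Choose $m<m'<M'<M$, integers $n\ge3$ and $K\ge1$, and a number $b$ such that
\[
\beta_k\cos\frac\pi n\ge b>\frac{2\sqrt{m'M'}}{m'+M'}\quad\forall k>K.
\]
The second inequality allows us to pick $\Delta$ with
\begin{equation}\label{Delta}
0<1-b\sqrt{m'/M'}<\Delta<b\sqrt{M'/m'}-1.
\end{equation}

\medskip\noindent\emph{Step 1: the orbit.} Let $g_k:=M'$ for odd $k$ and $g_k:=m'$ for even $k$. The points defined by $p_0:=0$ and
\[
p_k:=p_{k-1}+\sqrt{g_k}\,\big(\cos(k\pi/n),\sin(k\pi/n)\big)
\]
run periodically through the vertices of a convex $2n$-gon. Let $\mathbf e_0,\dots,\mathbf e_{K-1}$ be the standard basis of $\R^K$. Put $X_k:=(p_k,\mathbf e_k)$ for $0\le k<K$ and $X_k:=(p_k,0)$ for $k\ge K$. The convex hull $\Pi$ of these points is an iterated pyramid over the polygon. Hence every segment $[X_{k-1},X_k]$ is an edge of $\Pi$.

Let $D_0:=0$, $D_k:=X_k-X_{k-1}$ and $v_k:=\beta_kD_{k-1}-D_k$. For $k>K$ we have $\ip{v_k}{D_k}\ge b\sqrt{m'M'}-g_k$. For $k\ge K$, put $r_k:=1$ if $k$ is odd and $r_k:=1+\Delta/\eta$ if $k$ is even. Then choose $r_{K-1},\dots,r_0\ge1$, in this order, so large that $\eta g_k(r_k-r_{k-1})<\ip{v_k}{D_k}$ for $1\le k\le K$. In view of \eqref{Delta}, there is $\e>0$ with
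\begin{equation}\label{slack}
g_k(r_k-r_{k-1})+\e(1+r_{k-1})\le\frac1\eta\ip{v_k}{D_k}\quad\forall k\ge1.
\end{equation}

\medskip\noindent\emph{Step 2: the functions.} For each edge $[X_{k-1},X_k]$ fix a vector $a_k$, depending only on the edge, such that $\ip{a_k}{D_k}=0$ and $\ip{a_k}{X-X_k}\le-1$ for all vertices $X$ outside the edge. For $\Lambda>0$ and $k\ge1$ define
\begin{align*}
w_{k-1}&:=\Lambda a_k+\frac{g_k-g_{k-1}-\e}{\|D_k\|^2}D_k,\qquad
G_{k-1}(x):=g_{k-1}+\ip{w_{k-1}}{x-X_{k-1}},\\
H_k(x)&:=r_kg_k+\ip{r_{k-1}w_{k-1}+v_k/\eta}{x-X_k}.
\end{align*}
Then $G_{k-1}(X_k)=g_k-\e$, and \eqref{slack} gives $H_k(X_{k-1})\le r_{k-1}g_{k-1}-\e$. For large $\Lambda$, both $G_{k-1}$ and $H_k$ are nonpositive at all vertices outside $[X_{k-1},X_k]$, for all $k$. Let $H_0$ be the affine function which equals $r_0g_0$ at $X_0$ and vanishes at the other vertices. Set
\[
f:=\max\Big\{0,\sup_{k\ge0}H_k\Big\},\qquad\tilde g:=\max\Big\{m,\max_{k\ge0}G_k\Big\}.
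\]

The gradients of the $H_k$ are bounded, so $f$ is convex and Lipschitz continuous. Near $X_k$ it is the supremum of those $H_j$ for which $X_j=X_k$. In particular, $f(X_k)=r_kg_k$ and $\nabla H_k\in\partial f(X_k)$.

The function $G_k$ depends only on the vertex $X_k$, and $\tilde g=G_k$ near $X_k$. Let $g$ be the convolution of $\tilde g$ with a smooth even probability density of sufficiently small support. Then $g$ is convex and of class $C^\infty$, $g\ge m$, and $g=G_k$ near $X_k$. By convexity, $g\le M'$ on $\Pi$. We take for $S$ a compact convex neighborhood of $\Pi$ on which $g\le M$.

\medskip\noindent\emph{Step 3: conclusion.} Start from $x^0=X_0$. If the iterates up to $x^{k-1}$ are $X_0,\dots,X_{k-1}$, then $\theta_k=r_{k-1}$ and
\[
\frac1\eta(y^k-X_k)+\theta_k\nabla g(X_{k-1})=\nabla H_k\in\partial f(X_k).
\]
So $x^k=X_k$ by \eqref{opt}. Consequently, $\theta_k$ eventually alternates between $1$ and $1+\Delta/\eta$.

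Finally, let $k\ge K$. Whenever $X_j=X_k$, the vertex $X_{k+1}$ lies outside $[X_{j-1},X_j]$, so $\ip{a_j}{D_{k+1}}\le-1$. The directional derivative of $f$ at $X_k$ along $D_{k+1}$ therefore tends to $-\infty$ as $\Lambda\to+\infty$. On the other hand, $\ip{r_k\nabla g(X_k)}{D_{k+1}}=r_k(g_{k+1}-g_k-\e)$ does not depend on $\Lambda$. For large $\Lambda$, no vertex of the cycle is stationary.
\end{proof}

\section{Future work}

The following questions are not settled by our results.
\begin{itemize}
\item[1.] Does a lower bound of order $1/N$ hold for all sequences $(\beta_k)_{k\ge1}$ when $\max_Sg/\min_Sg$ is bounded independently of $N$? Theorem \ref{th-range}(ii) treats only sequences which eventually stay close to $1$.
\item[2.] Can \eqref{rate} be improved by choosing $\beta_k\in[0,1]$ as a function of the computed iterates? The proof of Theorem \ref{th-main} needs to know the parameters in advance.
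\item[3.] What is the exact threshold in Corollary \ref{cor}, and what happens in Theorem \ref{th-convex} for $\beta_k\equiv\beta^*$?
\end{itemize}

\end{document}
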